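\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bseq}[2]{[#1\,{:}\,#2]}
\newcommand{\fk}{\mathcal{M}}
\newcommand{\kn}{\mathcal{K}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf A short proof of variance ordering by knots in sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters with the same target can differ greatly in accuracy. Bon and Lee showed that a family of model transformations, called knots, never increases the asymptotic variance, and they computed the reduction exactly. We give a short proof of their theorem in its full generality. The target measure is a product of kernels, and each term of the asymptotic variance comes from cutting this product at one place. A knot moves one Markov kernel across one cut. It therefore changes a single term, by an amount that the law of total variance supplies. This observation replaces the forward and backward inductions of the original proof, and gives an exact formula for any finite sequence of knots.
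\end{abstract}

\noindent{\it Keywords:} Particle filters, Feynman--Kac models, knots, law of total variance

\tableofcontents

\section{Introduction}\label{sec:intro}

Sequential Monte Carlo (SMC) algorithms estimate integrals by repeatedly moving, weighting and resampling a population of particles \citep{gordon1993,delmoral2004}. The moves and weights are specified by a Feynman--Kac model. Many models share the same target, and a standard way to choose between them is to compare the asymptotic variances of their estimates.

Two familiar ways to change a model are to adapt its moves to the next weight \citep{pitt1999} and to integrate out part of its state \citep{doucet2000}. Adaptation can increase the asymptotic variance, as \citet{johansen2008} showed. For marginalisation, \citet[Theorem~3]{chopin2004} proved an ordering under a consistency condition on the kernels of the two filters, and \citet{lindsten2011} gave an explicit expression for the reduction. \citet{crucinio2023} make a related comparison for filters that integrate the previous state out of the weights.

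\citet{bon2025} brought adaptation and marginalisation into one framework with the knot operator. Their main result, Theorem~4.1, concerns a knotset, which places a knot at each non-terminal time. It orders the asymptotic variances for every test function of finite asymptotic variance, and identifies the difference. Their proof, the only one we know of, treats all the knots together. It writes out the transformed model (their Proposition~3.9), finds its marginal measures by a forward induction (Proposition~3.12), deduces that the terminal measure and normalising constants are preserved (Proposition~3.13), and finds its semigroup by a backward induction (Proposition~B.2). Second moments are then compared at the initial, intermediate and terminal times.

This paper gives a proof that needs none of those four propositions. We take one knot at a time and observe that it changes two adjacent factors in a product of kernels \emph{without changing their product}. A knot at time $t$ therefore affects only the $t$th variance term. Knots at different times act on different terms, so nothing has to be propagated forwards or backwards and the transformed model never has to be written out.

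The definitions and the theorem are due to \citet{bon2025}, as are the relations between the two models displayed in \eqref{eq:cutp} below. We keep two elementary steps of their argument, and prove both here: the cancellation of the normaliser of a twisted kernel (their Proposition~B.1), and the recognition of a conditional variance. They also note that certain variance terms are unchanged by a terminal knot and by one particular sequence of adapted knots (their Sections~6.3 and~5). Our contribution is to establish this locality for every non-terminal knot and to derive the theorem from it.

Section~\ref{sec:background} fixes notation and expresses the asymptotic variance through cuts of a product. Section~\ref{sec:knots} describes what a knot does to the cuts, and Section~\ref{sec:var} states the theorem and its consequences. Section~\ref{sec:example} shows by example that the ordering can fail for a finite number of particles. The proofs are collected in Appendix~\ref{app:proofs}, where the first two make up the proof of the main theorem.

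\section{Background}\label{sec:background}

\subsection{Notation}\label{sec:notation}

We write $\bseq{a}{b}=\{a,\ldots,b\}$. For a measure $\mu$, the integral of $f$ is $\mu(f)$ and the set of integrable functions is $\mathcal{L}(\mu)$. Kernels take values in $[0,\infty]$, a Markov kernel has unit mass at every point, and $\Id$ is the identity kernel. For kernels $K$ and $L$ we write $L(f)(x)=\int L(x,\rmd z)f(z)$ and $KL(y,\cdot)=\int K(y,\rmd x)L(x,\cdot)$. Composition is associative by monotone convergence. We regard a measure as a kernel from a one-point space, which defines $\mu L$. For a function $H\geq0$, the kernel $H(x)L(x,\rmd z)$ is denoted by $H\cdot L$.

For signed $f$ we put $L(f)=0$ wherever $L(|f|)=\infty$. This choice affects only null sets: if $f\in\mathcal{L}(\mu KL)$ then, by considering the positive and negative parts of $f$, we have $L(f)\in\mathcal{L}(\mu K)$ and $KL(f)=K(L(f))$ $\mu$-almost everywhere.

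If $K$ is Markov and $H\geq0$ has $K(H)$ finite, the twisted Markov kernel $K^H$ is $K^H(y,\rmd x)=K(y,\rmd x)H(x)/K(H)(y)$ where $K(H)(y)>0$, and $K^H(y,\cdot)=K(y,\cdot)$ elsewhere.

For a Markov kernel or probability measure $K$, let $\Var_K[h]=K(h^2)-K(h)^2$. The law of total variance states that, for a probability measure $\nu$ and $h\in\mathcal{L}(\nu K)$,
\begin{equation}\label{eq:total}
  \Var_{\nu K}[h]=\Var_{\nu}[K(h)]+\nu\{\Var_K[h]\}\quad\text{in }[0,\infty].
\end{equation}
To verify it, integrate $K(h^2)=K(h)^2+\Var_K[h]$ against $\nu$ and subtract the finite number $\{\nu K(h)\}^2$.

\subsection{Feynman--Kac models and their cuts}

\begin{definition}[Feynman--Kac model]
A model $\fk=(M_{0:n},G_{0:n})$ on measurable spaces $\mathsf{X}_0,\ldots,\mathsf{X}_n$ has, for each $p\in\bseq{0}{n}$, a Markov kernel $M_p$ from $\mathsf{X}_{p-1}$ to $\mathsf{X}_p$ and a measurable potential $G_p:\mathsf{X}_p\to[0,\infty)$. Here $\mathsf{X}_{-1}$ is a single point, so that $M_0$ is the initial distribution.
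\end{definition}

Set $G_{-1}=1$ and, for $p\in\bseq{0}{n}$,
\begin{equation}\label{eq:products}
  Q_p=G_{p-1}\cdot M_p,\qquad
  \gamma_p=Q_0\cdots Q_p,\qquad
  Q_{p,n}=Q_{p+1}\cdots Q_n,
\end{equation}
with $Q_{n,n}=\Id$. These are the usual predictive measures and semigroup. We call the pair $(\gamma_p,Q_{p,n})$ the \emph{cut at time $p$}, since it splits the target $\gamma_n=\gamma_pQ_{p,n}$ into two parts.

The updated measures are $\hat\gamma_p(\rmd x)=\gamma_p(\rmd x)G_p(x)$. Normalising $\gamma_p$ and $\hat\gamma_p$ gives probability measures $\eta_p$ and $\hat\eta_p$; as usual, the masses involved are taken to be positive and finite. At time $-1$ all four measures are the unit mass on $\mathsf{X}_{-1}$.

\subsection{Particle filters and their asymptotic variance}

The particle filter draws $N$ independent points from $M_0$, with empirical measure $\eta_0^N$. At each time $p\geq1$ it draws $N$ conditionally independent points from $\eta_{p-1}^NQ_p/\eta_{p-1}^N(G_{p-1})$, with empirical measure $\eta_p^N$. Its estimate of $\gamma_n(\varphi)$ is $\gamma_n^N(\varphi)=\eta_n^N(\varphi)\prod_{p<n}\eta_p^N(G_p)$.

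For $\varphi\in\mathcal{L}(\eta_n)$, the asymptotic variance is
\begin{equation}\label{eq:sigma}
  \sigma^2(\varphi)=\sum_{p=0}^n v_{p,n}(\varphi),\qquad
  v_{p,n}(\varphi)=\frac{\gamma_p(1)\gamma_p(Q_{p,n}(\varphi)^2)}{\gamma_n(1)^2}-\eta_n(\varphi)^2,
\end{equation}
and $\mathcal{F}(\fk)$ is the set of $\varphi\in\mathcal{L}(\eta_n)$ for which it is finite. When, for instance, the potentials are positive and bounded and $\varphi$ is bounded, this is the variance in the central limit theorem for $\gamma_n^N(\varphi)/\gamma_n(1)$ \citep{delmoral2004,lee2018}. Like \citet{bon2025}, we take \eqref{eq:sigma} as a definition and use neither boundedness nor a limit theorem.

Since $\eta_n(\varphi)=\gamma_p(Q_{p,n}(\varphi))/\gamma_n(1)$, each term is a multiple of a variance:
\begin{equation}\label{eq:term}
  v_{p,n}(\varphi)=c_p\Var_{\eta_p}[Q_{p,n}(\varphi)],\qquad c_p=\frac{\gamma_p(1)^2}{\gamma_n(1)^2}.
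\end{equation}
In particular, the $p$th term depends on the model only through the cut at time $p$.

\section{Knots and cuts in Feynman--Kac models}\label{sec:knots}

We recall knots and knotsets from \citet[Section~3]{bon2025}. Quantities belonging to a transformed model $\fk^\ast$ carry an asterisk.

\subsection{Knots}

\begin{definition}[Knot and knot operator]\label{def:knot}
A knot compatible with $\fk$ is a triple $\kn=(t,R,K)$, where $t\in\bseq{0}{n-1}$ and $R,K$ are Markov kernels such that $M_t=RK$ and $K^{G_t}$ is defined. The model $\fk^\ast=\kn\ast\fk$ is obtained by the three replacements
\begin{equation*}
  M_t^\ast=R,\qquad G_t^\ast=K(G_t),\qquad M_{t+1}^\ast=K^{G_t}M_{t+1}.
\end{equation*}
\end{definition}

In terms of the factors $Q_p$, a knot takes $K$ off the end of $Q_t$ and attaches it to the front of $Q_{t+1}$. With a bar marking each cut, the two models are
\begin{align*}
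  \fk:&\qquad \cdots\;\big|\;(G_{t-1}\cdot R)\,K\;\big|\;Q_{t+1}\;\big|\;\cdots\\
  \kn\ast\fk:&\qquad \cdots\;\big|\;(G_{t-1}\cdot R)\;\big|\;K\,Q_{t+1}\;\big|\;\cdots.
\end{align*}
The same kernels appear in the same order, and only one bar has moved. Proposition~\ref{prop:cut} records this.

\begin{proposition}[A knot moves one cut]\label{prop:cut}
Let $\fk^\ast=\kn\ast\fk$ for a compatible knot $\kn=(t,R,K)$.
\begin{enumerate}
  \item The two models have the same cut at every time $p\neq t$.
  \item At time $t$ we have $\gamma_t=\gamma_t^\ast K$, $Q_{t,n}^\ast=KQ_{t,n}$ and $\eta_t^\ast=\hat\eta_{t-1}R$.
\end{enumerate}
\end{proposition}

\subsection{Knotsets}\label{sec:knotsets}

\begin{definition}[Knotset and knotset operator]\label{def:knotset}
A knotset $\kn=(R_{0:n-1},K_{0:n-1})$ compatible with $\fk$ is a family of knots $\kn_p=(p,R_p,K_p)$, $p\in\bseq{0}{n-1}$, each compatible with $\fk$. It acts by $\kn\ast\fk=\kn_0\ast(\kn_1\ast\cdots\ast(\kn_{n-1}\ast\fk))$.
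\end{definition}

The latest knot is applied first, and a knot replaces no component with an index below its own time. When $\kn_p$ is applied, $M_{0:p}$ and $G_{0:p}$ are therefore still those of $\fk$. Thus $\kn_p$ is still compatible, and $\hat\eta_{p-1}$ has not yet changed.

\section{Variance reduction and ordering from cuts}\label{sec:var}

We can now state Theorem~4.1 of \citet{bon2025}. We write their identity as a sum, in which form it also holds when the variance is infinite.

\begin{theorem}[Variance reduction from a knotset]\label{th:var}
Let $\fk^\ast=\kn\ast\fk$ for a compatible knotset $\kn=(R_{0:n-1},K_{0:n-1})$. Put $\nu_p=\hat\eta_{p-1}R_p$, so that $\nu_0=R_0$. Then $\gamma_n^\ast=\gamma_n$ and, for every $\varphi\in\mathcal{L}(\eta_n)$,
\begin{equation}\label{eq:main}
  \sigma^2(\varphi)=\sigma_\ast^2(\varphi)+\sum_{p=0}^{n-1}\frac{\gamma_p(1)^2}{\gamma_n(1)^2}\,
  \nu_p\left\{\Var_{K_p}[Q_{p,n}(\varphi)]\right\}\quad\text{in }[0,\infty].
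\end{equation}
Hence $\sigma_\ast^2(\varphi)\leq\sigma^2(\varphi)$. For $\varphi\in\mathcal{F}(\fk)$ the sum equals $\sigma^2(\varphi)-\sigma_\ast^2(\varphi)$, and the inequality is strict exactly when $\nu_p\{\Var_{K_p}[Q_{p,n}(\varphi)]\}>0$ for some $p\in\bseq{0}{n-1}$.
\end{theorem}

The reason is that only $\kn_p$ moves the cut at time $p$. With $h=Q_{p,n}(\varphi)$, it turns the variance in \eqref{eq:term} from $\Var_{\nu_pK_p}[h]$ into $\Var_{\nu_p}[K_p(h)]$, and \eqref{eq:total} gives the difference.

The particle estimates of $\eta_n(\varphi)$, $\hat\gamma_n(\varphi)$ and $\hat\eta_n(\varphi)$, the second scaled by $\hat\gamma_n(1)^{-1}$, have asymptotic variance $\sigma^2(f)$ with, respectively,
\begin{equation}\label{eq:others}
  f=\varphi-\eta_n(\varphi),\qquad
  f=\frac{G_n\cdot\varphi}{\eta_n(G_n)},\qquad
  f=\frac{G_n\cdot\{\varphi-\hat\eta_n(\varphi)\}}{\eta_n(G_n)};
\end{equation}
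see \citet[Section~2.4]{bon2025}. This gives the inequalities of their Corollary~4.2.

\begin{corollary}[Normalised and updated measures]\label{coro:others}
In the setting of Theorem~\ref{th:var}, let $\varphi$ be integrable for the measure being estimated. Each of these three asymptotic variances is no larger for $\fk^\ast$ than for $\fk$, and \eqref{eq:main} holds with the corresponding $f$ in place of $\varphi$.
\end{corollary}

\citet{bon2025} write $\fk^\ast\preccurlyeq\fk$ when $\fk^\ast$ is reached from $\fk$ by finitely many knotsets, and their Theorem~4.4 orders the variances of such models. Following the cuts gives an exact formula in this case too, whatever the order of the knots.

\begin{theorem}[Variance reduction from a sequence of knots]\label{th:order}
Let $\fk^\ast$ be reached from $\fk$ by finitely many knots, each compatible with the model it is applied to. For $p\in\bseq{0}{n-1}$, let $J_1,\ldots,J_m$ be the kernels $K$ of the knots with time $p$, in order of application. Put $L_p=J_m\cdots J_1$, or $L_p=\Id$ if there are none. Then $\gamma_n^\ast=\gamma_n$ and, for every $\varphi\in\mathcal{L}(\eta_n)$,
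\begin{equation*}
  \sigma^2(\varphi)=\sigma_\ast^2(\varphi)+\sum_{p=0}^{n-1}\frac{\gamma_p(1)^2}{\gamma_n(1)^2}\,
  \eta_p^\ast\left\{\Var_{L_p}[Q_{p,n}(\varphi)]\right\}\quad\text{in }[0,\infty].
\end{equation*}
\end{theorem}

\section{An example with finitely many particles}\label{sec:example}

One might hope to prove the ordering even more directly, by coupling the two filters so that the new estimate is a conditional expectation of the old one. For marginalised filters, \citet[Section~5]{robert2021} quote Lindsten's caution that no such relation is evident. For knots, the following example rules it out in general.

\begin{example}[A knot that increases the variance for every $N$]\label{ex:finite}
Take $n=1$, let $M_0$ be uniform on $\{0,1\}$, and let $G_0(0)=1$ and $G_0(1)=3$. Let $M_1(0,\cdot)$ be uniform on $\{-1,1\}$, let $M_1(1,\cdot)$ be the unit mass at $0$, and take $\varphi(x)=x$. The variance of $\gamma_1^N(\varphi)$ is $1/N-1/(2N^2)$ in this model, and $1/N$ after the knot $(0,\Id,M_0)$ is applied.
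\end{example}

To see this, let $B$ be the fraction of initial particles at $0$, so that $\eta_0^N(G_0)=3-2B$. Given $B$, the terminal particles are independent with mean zero and variance $B/(3-2B)$. The estimate therefore has variance $\mathbb{E}[B(3-2B)]/N$, where $\mathbb{E}[B]=1/2$ and $\mathbb{E}[B^2]=1/4+1/(4N)$. After the knot, the initial potential is the constant $2$ and the terminal particles are independent with mean zero and variance $1/4$, which gives $1/N$. Both models have $\sigma^2(\varphi)=1/4$, in agreement with Theorem~\ref{th:var} because $Q_{0,1}(\varphi)=0$.

\section{Discussion}

The variance reduction from knots rests on two facts: composition of kernels is associative, and variances decompose under conditioning. The first confines the effect of a knot to one cut, and the second measures that effect. Because the comparison is made term by term, it also holds for any weighted sum $\sum_p a_pv_{p,n}(\varphi)$ with $a_p>0$. Such sums arise when the number of particles varies with time \citep{lee2018}.

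The argument also shows why the terminal time is special. There is no factor after $Q_n$ to receive $K$, so the last cut cannot in general be moved without changing $\gamma_n$. \citet[Section~6]{bon2025} treat that case separately, by extending the model with a chosen test function. Their results on terminal knots and on the optimality of adapted knots are not reproved here.

\appendix
\section{Proofs of the results}\label{app:proofs}

\subsection*{Proposition~\ref{prop:cut}}

\begin{proof}
The replaced components occur only in $Q_t$ and $Q_{t+1}$. We have $Q_t^\ast=G_{t-1}\cdot R$ and
\begin{equation}\label{eq:slide}
  Q_t=Q_t^\ast K,\qquad Q_{t+1}^\ast=KQ_{t+1}.
\end{equation}
The first identity follows from $M_t=RK$. For the second, note that
\begin{equation*}
  K(G_t)(y)\,K^{G_t}(y,\rmd x)=K(y,\rmd x)\,G_t(x)
\end{equation*}
for every $y$, both sides being the zero measure if $K(G_t)(y)=0$, and compose with $M_{t+1}$.

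By \eqref{eq:slide}, $Q_t^\ast Q_{t+1}^\ast=Q_t^\ast KQ_{t+1}=Q_tQ_{t+1}$. For $p\neq t$, each of the products $\gamma_p$ and $Q_{p,n}$ in \eqref{eq:products} contains both of these factors or neither, which proves Part~1. At time $t$, the product $\gamma_t$ ends with $Q_t$ and the product $Q_{t,n}$ begins with $Q_{t+1}$, so \eqref{eq:slide} gives the first two claims of Part~2. The third follows by normalising $\gamma_t^\ast=\gamma_{t-1}Q_t^\ast=\hat\gamma_{t-1}R$.
\end{proof}

\subsection*{Theorem~\ref{th:var}}

\begin{proof}
By Proposition~\ref{prop:cut}, no knot changes the cut at time $n$, so $\gamma_n^\ast=\gamma_n$ and $v_{n,n}^\ast(\varphi)=v_{n,n}(\varphi)$. Fix $p<n$. Only $\kn_p$ changes the cut at time $p$, and $\hat\eta_{p-1}$ is still that of $\fk$ when $\kn_p$ is applied (Section~\ref{sec:knotsets}). Hence $\eta_p^\ast=\nu_p$ and
\begin{equation}\label{eq:cutp}
  \gamma_p=\gamma_p^\ast K_p,\qquad Q_{p,n}^\ast=K_pQ_{p,n}.
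\end{equation}

As $K_p$ is Markov, $\gamma_p^\ast(1)=\gamma_p(1)$, so $c_p^\ast=c_p$ and $\eta_p=\eta_p^\ast K_p$. The function $h=Q_{p,n}(\varphi)$ is $\eta_p$-integrable because $\gamma_pQ_{p,n}(|\varphi|)=\gamma_n(|\varphi|)<\infty$. By \eqref{eq:term} and \eqref{eq:total},
\begin{equation*}
  v_{p,n}(\varphi)=c_p\Var_{\eta_p^\ast K_p}[h]
  =\underbrace{c_p\Var_{\eta_p^\ast}[K_p(h)]}_{=\,v_{p,n}^\ast(\varphi)}
  +\,c_p\,\eta_p^\ast\{\Var_{K_p}[h]\}.
\end{equation*}
Summing over $p$ gives \eqref{eq:main}. The remaining claims follow because all its terms are non-negative, and all are finite when $\varphi\in\mathcal{F}(\fk)$.
\end{proof}

\subsection*{Corollary~\ref{coro:others}}

\begin{proof}
The two models share $\gamma_n$ and $G_n$, so each $f$ in \eqref{eq:others} is the same element of $\mathcal{L}(\eta_n)$ for both. Apply Theorem~\ref{th:var} to $f$.
\end{proof}

\subsection*{Theorem~\ref{th:order}}

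\begin{proof}
By Proposition~\ref{prop:cut}, the cut at time $n$ never changes, and the cut at time $p<n$ changes only under the knots with time $p$. These move $J_1,\ldots,J_m$ across it in turn, so $\gamma_p=\gamma_p^\ast J_m\cdots J_1$ and $Q_{p,n}^\ast=J_m\cdots J_1Q_{p,n}$. This is \eqref{eq:cutp} with $L_p$ in place of $K_p$, and the calculation after \eqref{eq:cutp} applies unchanged.
\end{proof}

\end{document}
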